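# LATENT ENTITY NEGOTIATION IDENTIFIES ENTITIES WITHOUT KNOWING THEIR NUMBER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FedLENS matches anonymous client prototypes to a shared entity bank by semi-unbalanced transport with learned capacities. Its identifiability theorem requires the true number of entities, a bank initialized near the truth, and capacities that never become small. Its error bound contains the support radius and the ratio $\lambda/\varepsilon$ of column penalty to temperature. We remove these requirements for the same iteration. Under the same support separation, farthest-point seeding keeps every column pure for any sufficient bank size, even when prototypes drift, and recovers the entity means with exponentially small error. For overlapping sub-Gaussian entities, we prove recovery from a coarse start under a dimension-free separation. If the temperature also exceeds twice the normalized variance proxy, an oversized bank converges geometrically to the unique global minimizer of the transport objective, which has one atom per entity. The separation constant four and the temperature constant two are optimal, and the admissible column penalty has the optimal order.

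## 1 INTRODUCTION

Clients with private taxonomies cannot average their classifiers, because their labels may permute, merge or split the underlying entities. FedLENS (Anonymous, 2027) has them upload weighted, unlabeled prototypes instead. The server transports these prototypes to a bank of $\widehat K$ unit vectors, moves each vector to its barycenter, and updates its capacity. The method depends on this bank coming to represent the $K$ true entities.

Theorem 1 of that paper gives a conditional guarantee. Suppose that the entities occupy balls of radius $r$ whose centers are $\Delta>4r$ apart, that $\widehat K=K$, that the bank starts near the centers, and that all capacities stay above some $b_{\min}>0$. Then, apart from solver and sampling error, every limit fixed point in the basin has error
$$O\big(r+e^{-g/\varepsilon}/b_{\min}+\lambda/\varepsilon\big),$$
where $g$ is a cost gap. The deployed method, however, does not know $K$. Its seeding is treated as a heuristic, and convergence of the bank is assumed separately. This leaves a question: *does negotiation find the entities when it is given too many columns?*

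We show that it does. With separated supports, a geometric inequality keeps even an almost empty column inside its entity. With overlapping supports, an entropy inequality shows that splitting an entity among several columns costs more than it gains, provided the temperature is high enough. Redundant columns then merge or lose their mass without a pruning step.

The paper contributes: (1) recovery for every $\widehat K\ge K$ from the algorithm's own seeding, with no additive $r$ or $\lambda/\varepsilon$ term; (2) a dimension-free guarantee for overlapping sub-Gaussian entities; (3) geometric convergence to a unique $K$-atom global optimum; and (4) examples showing that the conditions on separation, penalty and temperature are tight.

## 2 RELATED WORK

**Transport.** Relaxed-marginal scaling is due to Chizat et al. (2018), and Rigollet & Weed (2018) connect entropic transport with mixture likelihoods. Sinkhorn-EM (Mena et al., 2020; Mena, 2026) is the balanced counterpart of our iteration. Those papers prove convergence to stationary points, exclude certain spurious configurations, and obtain geometric convergence for a symmetric two-component model. When $\lambda=0$ and capacities are undamped, our iteration is von Mises–Fisher EM at fixed concentration (Banerjee et al., 2005). We use the coordinate-descent view of Neal & Hinton (1998).

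**Separated and over-specified mixtures.** Over-seeding followed by pruning, and the $d^{1/4}$ separation scale for seeds drawn from data, appear in Dasgupta & Schulman (2007). Farthest-point seeding is due to Gonzalez (1985). Kwon & Caramanis (2020) prove local convergence of EM at separation of order $\sqrt{\log K}$, for spherical Gaussians with known $K$. For over-specified Gaussian mixtures, Zhou et al. (2025) obtain a polynomial rate from random seeds at separation of order at least $\sqrt{d\widehat K}$. Wang et al. (2026) accelerate the local phase by adding Polyak steps. Zhang et al. (2026) show that randomly seeded gradient EM needs separation close to $\sqrt d$. Balanov & Bendory (2026) prove global convergence on the line. These works fit the correct Gaussian family. We allow arbitrary sub-Gaussian entities and a transport penalty, and obtain a geometric rate without changing the iteration.

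**Temperature and optimality.** Rose et al. (1990) determine the temperature at which a merged center becomes locally unstable. Serov et al. (2026) study Gaussian mixtures fitted with a misspecified variance. Our threshold concerns attraction from a distance. The function $h$ in Lemma 6 is the optimality certificate of Lindsay (1983). Nondegenerate certificates give local linear convergence for particle gradient methods (Chizat, 2022) and for univariate EM with exactly the optimal number of atoms (Polyanskiy & Sellke, 2025). Bounding a shift in mean by relative entropy follows Bobkov & Götze (1999). Our temperature counterexample is modeled on metastability in the mean-field Potts model (Cuff et al., 2012).

## 3 PROBLEM FORMULATION

A prototype $p\in\mathbb S^{d-1}$, $d\ge2$, has a hidden entity $z\in[K]$, with $K\ge2$. The mass-weighted law of $(p,z)$, pooled over clients, is
$$\nu=\sum_{k=1}^K\pi_k\nu_k,\qquad \pi_k\ge\pi_{\min}>0,$$
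where $\nu_k$ is the conditional law given $z=k$. The server sees only the law of $p$.

For a probability measure $\rho$, write $m(\rho)=\int p\,d\rho$. Put $m_k=m(\nu_k)$ and $\operatorname{dir}x=x/|x|$, with $\operatorname{dir}0$ an arbitrary unit vector. The targets are the entity partition, the masses $\pi_k$, and the directions $\operatorname{dir}m_k$.

## 4 MASS-AWARE ENTITY NEGOTIATION

A state consists of unit columns $C=(c_\ell)_{\ell\le\widehat K}$ and a positive probability vector $b$. The cost is $D(p,c)=1-p\cdot c=|p-c|^2/2$. A coupling $\Gamma$ is specified by column masses $q_\ell$ and conditional laws $\rho_\ell$ with $\sum_\ell q_\ell\rho_\ell=\nu$. For $\varepsilon>0$ and $\lambda\ge0$, the FedLENS objective is
$$
\begin{aligned}
F(\Gamma,C,b)&=\langle\Gamma,D\rangle+\varepsilon\,\mathrm{KL}(\Gamma\|\nu\otimes b)+\lambda\,\mathrm{KL}(q\|b)\\
&=\sum_\ell q_\ell\big[1-m(\rho_\ell)\cdot c_\ell+\varepsilon\,\mathrm{KL}(\rho_\ell\|\nu)\big]+(\varepsilon+\lambda)\mathrm{KL}(q\|b).
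\end{aligned}\tag{1}
$$
Let $L(C,b)=\min_\Gamma F(\Gamma,C,b)$. One step computes the minimizing coupling and sets
$$c_\ell^+=\operatorname{dir}m(\rho_\ell),\qquad b^+=(1-\beta)b+\beta q,\qquad 0<\beta\le1.\tag{2}$$
These are Equations 5–6 of Anonymous (2027). We record the state at step $t$ as the measure $G^t=\sum_\ell b^t_\ell\delta_{c^t_\ell}$.

*Farthest-point seeding* starts at any prototype, repeatedly adds a prototype farthest from those already chosen, and sets $b^0_\ell=1/\widehat K$. Given column labels $\iota:[\widehat K]\to[K]$, the *leakage* is $\Gamma\{z\ne\iota(\ell)\}$.

## 5 GUARANTEES

### 5.1 MAIN RESULTS

Table 1 compares the guarantees. Appendix A contains the full statements and proofs.

Table 1: Identifiability guarantees for iteration (2).

| | Anonymous (2027) | Theorem 1 | Theorems 2–3 |
|---|---|---|---|
| Entities | $\Delta>4r$ | $\Delta>4r$, may drift | sub-Gaussian, may overlap |
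| Bank size | $\widehat K=K$ | $\widehat K\ge K$ | $\widehat K\ge K$ |
| Start | assumed basin | farthest-point seeding | a column within $\Delta/4$ of each entity, others arbitrary |
| Capacity floor at later steps | assumed | not assumed | not assumed |
| Penalty | $\lambda/\varepsilon$ small | $\lambda/\varepsilon$ may diverge | $\lambda/\varepsilon$ may diverge |
| Error | includes $r+\lambda/\varepsilon$ | exponentially small at every step | exponentially small in the limit |
| Convergence of the bank | not proved | not needed | geometric, to the global optimum |

For separated supports, let $g=\Delta(\Delta-4r)/2$ and let $a_{\min}$ be the smallest prototype mass. Without drift, Theorem 1 bounds the foreign share of every column by
$$e\Big(\frac{2\widehat K}{\pi_{\min}a_{\min}}\Big)^{1+\lambda/\varepsilon}e^{-g/\varepsilon},$$
whenever this quantity is at most $\min\{\varepsilon/18,\pi_{\min}/2\}$. The dependence on $\lambda$ disappears as $t\to\infty$.

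For entities with variance proxy $\sigma^2$ and $|m_k|\ge s$, Theorem 3 assumes
$$\varepsilon s\ge\tau\sigma^2\ \text{ for some }\tau>2,\qquad \Delta^2\ge A_0(s,\tau)\,(\sigma^2+\varepsilon+\lambda)\log\frac{4\widehat K}{\beta\pi_{\min}}.$$
The optimality gap then shrinks by the factor $1-\beta(1-2/\tau)$ at every step. The limit has exactly $K$ atoms and does not depend on $\widehat K$, $\lambda$, $\beta$ or the start. For fixed $s,\tau,\beta$, with $\varepsilon+\lambda$ of order $\sigma^2$ and $\widehat K/\pi_{\min}$ polynomial in $K$, the required separation is $O(\sigma\sqrt{\log K})$ in every dimension.

### 5.2 SCOPE AND VALIDITY

The results concern the server operator. We do not prove that clients produce pure prototypes, and we do not analyze encoder training.

Theorem 1 applies directly to finite prototype sets. Theorems 2–3 apply to a fixed measure satisfying Assumption A2 below, such as the population law. A high-dimensional sample need not inherit the population's variance proxy. For overlapping entities, seeding from data requires more separation than a coarse start does (Theorem 2(ii)).

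The constant $A_0$ is not optimized, and we do not claim to certify the experimental settings of FedLENS. The Gaussian results in Section 2 concern a different model and are not special cases of ours. In particular, our limit can have an exponentially small bias.

## 6 CONCLUSION

An upper bound on the number of entities is enough for negotiation to recover them. With separated supports, the standard seeding suffices. With sub-Gaussian entities and a temperature above the threshold, the iteration also determines the number of entities and reaches the global optimum geometrically.

**AI Use Statement.** This paper was written by an AI system. Its proofs have not been independently refereed or machine-checked.

## REFERENCES

Anonymous. Latent entity negotiation for federated learning with private taxonomies. Submitted to ICLR, 2027.

A. Balanov and T. Bendory. Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252, 2026.

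A. Banerjee, I. Dhillon, J. Ghosh, and S. Sra. Clustering on the unit hypersphere using von Mises–Fisher distributions. *JMLR*, 2005.

S. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1999.

L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. *Math. Program.*, 2022.

L. Chizat, G. Peyré, B. Schmitzer, and F.-X. Vialard. Scaling algorithms for unbalanced optimal transport problems. *Math. Comp.*, 2018.

P. Cuff, J. Ding, O. Louidor, E. Lubetzky, Y. Peres, and A. Sly. Glauber dynamics for the mean-field Potts model. *J. Stat. Phys.*, 2012.

S. Dasgupta and L. Schulman. A probabilistic analysis of EM for mixtures of separated, spherical Gaussians. *JMLR*, 2007.

T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.*, 1985.

J. Kwon and C. Caramanis. The EM algorithm gives sample-optimality for learning mixtures of well-separated Gaussians. In *COLT*, 2020.

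B. Lindsay. The geometry of mixture likelihoods: A general theory. *Ann. Statist.*, 1983.

G. Mena. On model-based clustering with entropic optimal transport. arXiv:2605.03240, 2026.

G. Mena, A. Nejatbakhsh, E. Varol, and J. Niles-Weed. Sinkhorn EM: An expectation-maximization algorithm based on entropic optimal transport. arXiv:2006.16548, 2020.

R. Neal and G. Hinton. A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, 1998.

Y. Polyanskiy and M. Sellke. Nonparametric MLE for Gaussian location mixtures: Certified computation and generic behavior. arXiv:2503.20193, 2025.

P. Rigollet and J. Weed. Entropic optimal transport is maximum-likelihood deconvolution. *C. R. Math.*, 2018.

K. Rose, E. Gurewitz, and G. Fox. Statistical mechanics and phase transitions in clustering. *Phys. Rev. Lett.*, 1990.

V. Serov, A. Balanov, and T. Bendory. The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures. arXiv:2605.02448, 2026.

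J. Wang, V. Charisopoulos, and M. Fazel. Local linear convergence of gradient methods for overparameterized Gaussian mixtures. arXiv:2605.30936, 2026.

Y. Zhang, M. Zhou, W. Xu, M. Fazel, and S. Du. Is $\sqrt d$ separation necessary for gradient EM to learn Gaussian mixtures in high dimensions? arXiv:2610.07551, 2026.

M. Zhou, W. Xu, M. Fazel, and S. Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584, 2025.

## A DETAILED THEORY AND PROOFS

### A.1 Notation and assumptions

Throughout, $\widehat K\ge K$. The following two assumptions are alternatives.

**A1 (separated supports).** Step $t$ uses a finitely supported law $\nu^t$ with entity masses at least $\pi_{\min}$ and atom masses at least $a_{\min}$. The prototypes of each entity lie within $r$ of a unit center, which may depend on $t$. Distinct centers are at least $\Delta>4r$ apart. Every prototype at step $t$ is within $\xi$ of a prototype of the same entity at step $t+1$.

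**A2 (sub-Gaussian entities).** The law $\nu$ is fixed, $s_k:=|m_k|\ge s>0$, and
$$\int e^{u\cdot(p-m_k)}d\nu_k\le e^{\sigma^2|u|^2/2}\qquad(u\in\mathbb R^d).$$
The directions $c_k^\star=m_k/s_k$ satisfy $d_{jk}:=|c_j^\star-c_k^\star|\ge\Delta>0$ for $j\ne k$.

Under A2, put
$$\Lambda=\log\frac{4\widehat K}{\beta\pi_{\min}},\qquad A=\frac{\Delta^2}{(\sigma^2+\varepsilon+\lambda)\Lambda}.$$
A state is *covering* if every entity $k$ has a column with $|c_\ell-c_k^\star|\le\Delta/4$ and $b_\ell\ge e^{-\Lambda}$. Uniform capacities satisfy the second requirement.

We use two standard inequalities:
$$|\operatorname{dir}x-\operatorname{dir}y|\le\frac{2|x-y|}{|y|},\qquad \int f\,d\rho\le\mathrm{KL}(\rho\|\mu)+\log\int e^f d\mu.\tag{3}$$
We call the second the entropy inequality.

### A.2 Semi-unbalanced transport

The scaling formula below is standard (Chizat et al., 2018). We include its proof to cover general $\nu$.

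**Lemma 1 (Scaling and margins).** *The minimizing coupling in (1) is unique and satisfies*
$$\Gamma(\ell\mid p,z)=\frac{w_\ell e^{-D(p,c_\ell)/\varepsilon}}{Z(p)},\qquad w_\ell=b_\ell(b_\ell/q_\ell)^{\lambda/\varepsilon}\ge b_\ell^{1+\lambda/\varepsilon},\tag{4}$$
*where $Z$ normalizes the rows. Fix $\ell$ and an event $B$. Suppose that at every point of $B$ some column $\ell'$ has $b_{\ell'}\ge b_*$ and $p\cdot(c_{\ell'}-c_\ell)\ge\gamma$. Then*
$$\Gamma(B\times\{\ell\})\le(b_\ell/b_*)\,e^{-\gamma/(\varepsilon+\lambda)}.\tag{5}$$

*Proof.* For $\lambda=0$, (4) is the Gibbs variational principle. For $\lambda>0$, the function
$$f\mapsto-\varepsilon\int\log\sum_\ell b_\ell e^{(f_\ell-D(p,c_\ell))/\varepsilon}d\nu-\lambda\sum_\ell b_\ell e^{-f_\ell/\lambda}$$
tends to $-\infty$ as $|f|\to\infty$, so it has a maximizer. There, the coupling with $w_\ell=b_\ell e^{f_\ell/\varepsilon}$ has $q_\ell=b_\ell e^{-f_\ell/\lambda}$, which gives (4). By substitution, the objective at any other coupling $\Gamma'$ is larger by $\varepsilon\mathrm{KL}(\Gamma'\|\Gamma)+\lambda\mathrm{KL}(q'\|q)$.

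Let $x=\Gamma(B\times\{\ell\})$, and assume $x>0$. Since $q_\ell\ge x$, Equation 4 gives $x\le(b_\ell/b_*)^{1+\lambda/\varepsilon}x^{-\lambda/\varepsilon}e^{-\gamma/\varepsilon}$. Solving for $x$ proves (5). □

**Lemma 2 (Descent).** *One step satisfies*
$$L(C,b)=F(\Gamma,C^+,q)+\sum_\ell q_\ell|m(\rho_\ell)|D(c_\ell,c_\ell^+)+(\varepsilon+\lambda)\mathrm{KL}(q\|b),\tag{6}$$
$$L(C^+,b^+)\le(1-\beta)L(C,b)+\beta L(C^+,q).\tag{7}$$

*Proof.* Equation 6 follows from the second line of (1). The first line is jointly convex in $(\Gamma,b)$, so $L(C^+,\cdot)$ is convex. Also $L(C^+,b)\le F(\Gamma,C^+,b)\le L(C,b)$. Together these give (7). □

### A.3 Identifiability with separated supports

Under A1, put $g=\Delta(\Delta-4r)/2$. Let $\mathcal H_k^t$ be the set of normalized convex combinations of the prototypes of entity $k$ at step $t$. Since $r<1/2$, each such combination has norm at least $7/8$ before normalization, and $\mathcal H_k^t$ lies within $r$ of the center.

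**Lemma 3 (Hull gap).** *For each $c\in\mathcal H_k^t$ there is a prototype $p$ of entity $k$ with the following property. For every $j\ne k$, every prototype $p'$ of entity $j$, and every $c'\in\mathcal H_j^t$,*
$$D(p',c)-D(p',c')-D(p,c)\ge g.$$

*Proof.* Write $c=\operatorname{dir}y$ with $y$ a convex combination, and let $x\le r$ be the distance from $c$ to the center of entity $k$. Taking inner products with that center gives $|y|\ge(1-r^2/2)/(1-x^2/2)$. Some prototype in the combination has $p\cdot c\ge|y|$. Hence
$$|p-c|^2\le\frac{r^2-x^2}{1-x^2/2}\le4r(r-x).$$
Moreover $|p'-c'|\le2r$, and
$$|p'-c|^2\ge(\Delta-r-x)^2\ge(\Delta-2r)^2+4r(r-x).$$
Subtracting gives the lower bound $[(\Delta-2r)^2-4r^2]/2=g$. □

**Theorem 1 (Recovery at any sufficient capacity).** *Assume A1, use farthest-point seeding, and suppose that*
$$\alpha:=\Big(\frac{2\widehat K}{\pi_{\min}a_{\min}}\Big)^{1+\lambda/\varepsilon}\exp\Big(1-\frac{g-9\xi}{\varepsilon}\Big)\le\min\Big\{\frac{\varepsilon}{18},\frac{\pi_{\min}}2\Big\}.$$
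*Label each column by the entity of its seed. This labeling $\iota$ is surjective, and the following hold.*

*(i) At every step and for every column, $\rho^t_\ell\{z\ne\iota(\ell)\}\le\alpha$. In particular, the leakage is at most $\alpha$.*

*(ii) At every step, the columns labeled $k$ carry total mass within $\alpha$ of $\pi_k^t$, and*
$$\Big|\operatorname{dir}\sum_{\iota(\ell)=k}q^t_\ell m(\rho^t_\ell)-\operatorname{dir}m_k^t\Big|\le\frac{3\alpha}{\pi_k^t}.$$
*When $\widehat K=K$, the first vector is the updated column itself.*

*(iii) If $\nu^t$ is constant, then (i) and (ii) hold in the limit superior with $\alpha$ evaluated at $\lambda=\xi=0$.*

*(iv) If $\widehat K=K$, then (i) and (ii) hold for laws with arbitrary supports inside the balls, with $a_{\min}$ replaced by $\pi_{\min}/2$.*

*Proof.* Prototypes of one entity are at most $2r$ apart, while prototypes of different entities are more than $2r$ apart. Thus the first $K$ seeds come from distinct entities.

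Put $b_*=\pi_{\min}/(2\widehat K)$ and $\zeta=3\xi+\varepsilon/3$. We maintain two properties, both true initially:

- Each $c_\ell^t$ is within $\zeta$ of $\mathcal H^t_{\iota(\ell)}$.
- The columns with any given label have average capacity at least $b_*$.

First we bound $Z$. For any prototype $p$, some column has $\Gamma(\ell\mid p)\ge b_\ell$, and hence $q_\ell\ge a_{\min}b_\ell$. Equation 4 gives
$$Z(p)\le w_\ell/b_\ell\le a_{\min}^{-\lambda/\varepsilon}.\tag{8}$$
For a prototype $p'$ of entity $j$, choose a column $c'$ labeled $j$ with capacity at least $b_*$. Then
$$Z(p')\ge b_*^{1+\lambda/\varepsilon}e^{-D(p',c')/\varepsilon}.\tag{9}$$

Now fix any column $\ell$. The density of $\rho_\ell$ with respect to $\nu^t$ is $e^{-D(\cdot,c_\ell)/\varepsilon}/(h_\ell Z)$, where $h_\ell=q_\ell/w_\ell$. Let $p$ be the prototype that Lemma 3 supplies for the hull point nearest to $c_\ell$. The density integrates to one, so (8) gives
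$$h_\ell\ge a_{\min}^{1+\lambda/\varepsilon}e^{-D(p,c_\ell)/\varepsilon}.\tag{10}$$
Replacing hull points by columns changes each of the three costs in Lemma 3 by at most $\zeta$. Therefore (9) and (10) yield
$$\rho_\ell\{z\ne\iota(\ell)\}\le(a_{\min}b_*)^{-1-\lambda/\varepsilon}e^{-(g-3\zeta)/\varepsilon}=\alpha.$$

It follows that $m(\rho_\ell)$ is within $2\alpha+\xi$ of a convex combination of the next step's prototypes of entity $\iota(\ell)$. By (3), $c_\ell^+$ is within $6\alpha+3\xi\le\zeta$ of the next hull. Each label receives mass at least $\pi_{\min}-\alpha\ge\widehat Kb_*$, so the capacity property also persists. This proves (i).

Both the mass and the unnormalized vector in (ii) differ from their targets, $\pi_k^t$ and $\pi_k^tm_k^t$, by at most the leakage. Equation 3 and $|m_k^t|\ge7/8$ give (ii).

For (iii), take $\xi=0$. By Lemma 2, the nonnegative objective decreases by at least $\beta(\varepsilon+\lambda)\mathrm{KL}(q^t\|b^t)$ at each step. Hence $\|q^t-b^t\|_1\to0$. Since $h_\ell=(q_\ell/b_\ell)^{1+\lambda/\varepsilon}$, Equation 10 bounds $q_\ell^t/b_\ell^t$ away from zero. The map $x\mapsto x^{-\lambda/\varepsilon}$ is Lipschitz on that range, so $\|w^t-b^t\|_1\to0$. We may therefore replace the bound in (8) by $1+o(1)$ and the prefactor in (9) by $b_*-o(1)$.

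For (iv), set $a_{\min}=\pi_{\min}/2$. Every prototype prefers its own entity's column to each other column by a margin of at least $g-3\zeta$. Summing (5) over columns bounds the leakage by $a_{\min}\alpha^{\varepsilon/(\varepsilon+\lambda)}\le\pi_{\min}/2$. Thus $q_\ell\ge a_{\min}$ for every $\ell$. Equation 4 now gives
$$\rho_\ell\{z\ne\iota(\ell)\}\le(w_\ell/q_\ell)\,b_*^{-1-\lambda/\varepsilon}e^{-(g-3\zeta)/\varepsilon}\le\alpha,$$
and the induction proceeds as before. □

The theorem needs no connectivity of the client–entity incidence graph, and it restricts only the drift per step. Parts (i) and (ii) also tolerate an inexact solver. A scaled coupling with exact rows and logarithmic Sinkhorn fixed-point residual at most $\delta$ satisfies (4) for normalized capacities $\tilde b\ge e^{-2\delta}b$. It suffices to multiply $\alpha$ by $e^{2\delta(1+\lambda/\varepsilon)}$ in both the hypothesis and the conclusions.

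### A.4 Coverage of overlapping entities

From here through Section A.6, assume A2. The symbol $\lesssim$ hides constants depending only on $s$ and, once introduced, $\tau$.

**Lemma 4 (Anchors).** *Suppose that a labeling $\iota$ and a number $R\ge3$ satisfy*
$$\Gamma(z=j,\ell)\le2\exp\big(\Lambda-R\Lambda\,d_{j,\iota(\ell)}^2/\Delta^2\big)\qquad\text{for all }j\ne\iota(\ell).\tag{11}$$
*Then each entity $k$ has a column $\ell_k$, called its anchor, with*
$$q_{\ell_k}\ge\pi_k/\widehat K,\qquad b^+_{\ell_k}\ge4e^{-\Lambda},\qquad |c^+_{\ell_k}-c_k^\star|\lesssim(A^{-1/2}+e^{-R})\Delta.$$

*Proof.* Choose the column $\ell$ receiving the most mass from entity $k$. That mass is at least $\pi_k/\widehat K\ge4e^{-\Lambda}/\beta$. This gives the first two claims, and (11) forces $\iota(\ell)=k$.

We have $\mathrm{KL}(\rho_\ell\|\nu)\le\log(1/q_\ell)\le\Lambda$. Under $\nu$, the vector $p-m_z$ has variance proxy $\sigma^2$. Optimizing the entropy inequality over linear functions gives
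$$\Big|\int(p-m_z)\,d\rho_\ell\Big|\le\sigma\sqrt{2\Lambda}\le\Delta\sqrt{2/A}.$$
Put $S=\sum_j\rho_\ell(z=j)s_j\ge s$. Since $xe^{-R\Lambda x^2}$ decreases for $x\ge1$, Equation 11 gives
$$\Big|\int m_z\,d\rho_\ell-Sc_k^\star\Big|\le\sum_{j\ne k}\rho_\ell(z=j)\,d_{jk}\le2\Delta e^{(3-R)\Lambda}\le2\Delta e^{3-R}.$$
Add the two estimates and apply (3). □

**Theorem 2 (Dimension-free coverage).** *There are $A_0(s)$ and $\gamma_s>0$ such that the following hold when $A\ge A_0$.*

*(i) If a state is covering, so is every later state. At each such state, the leakage under nearest-direction labels is at most $\exp(-\gamma_s\Delta^2/(\sigma^2+\varepsilon+\lambda))$, and the anchors satisfy $|c^+_{\ell_k}-c_k^\star|\lesssim\Delta/\sqrt A$.*

*(ii) Suppose also that all $s_k=s$ and that $\Delta^2\ge A_0\sigma\sqrt\Lambda$. Apply farthest-point seeding to $n\ge\widehat K$ independent draws from $\nu$. Then $(C^1,b^1)$ is covering with probability at least*
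$$1-Ke^{-n\pi_{\min}}-4n^2e^{-s^4\Delta^4/(512\sigma^2)}.$$

*Proof.* (i) Label each column by its nearest $c_k^\star$. For $j\ne\iota(\ell)$, put $x=|c_\ell-c_j^\star|$, so that $x\ge d_{j,\iota(\ell)}/2\ge\Delta/2$. Let $c'$ be a column covering $j$. Then $|c'-c_j^\star|\le x/2$, so
$$m_j\cdot(c'-c_\ell)\ge3sx^2/8,\qquad|c'-c_\ell|\le3x/2.$$
Apply Chernoff's bound to the event $p\cdot(c'-c_\ell)<sx^2/4$, and apply (5) to its complement. This gives
$$\Gamma(z=j,\ell)\le e^{-s^2x^2/(288\sigma^2)}+e^{\Lambda-sx^2/(4(\varepsilon+\lambda))}.$$
Thus (11) holds with $R=s^2A/1152$. For large $A$, Lemma 4 shows that the next state is covering. Summing (11) bounds the leakage by $2e^{(3-R)\Lambda}\le e^{-R\Lambda/2}$.

(ii) Write the draws as $p_a=m_{z_a}+v_a$. By Chernoff's bound and a union bound, the following holds with the stated probability: every entity is sampled, and all the numbers $|m_j\cdot v_a|$ and $|p_{a'}\cdot v_a|$, $a'\ne a$, are at most $s^2\Delta^2/16$.

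On this event, inner products within an entity are at least $s^2(1-\Delta^2/8)$, and those across entities are at most $s^2(1-3\Delta^2/8)$. So every entity receives a seed. Label seeds by their entities. If $c_\ell$ has label $i$ and $c'$ has label $j\ne i$, then $m_j\cdot(c'-c_\ell)\ge3s^2d_{ij}^2/8$. Arguing as in (i), now with $|c'-c_\ell|\le2$, gives
$$\Gamma(z=j,\ell)\le e^{-s^4d_{ij}^4/(512\sigma^2)}+e^{\Lambda-s^2d_{ij}^2/(4(\varepsilon+\lambda))}.$$
This is (11) with $R=\min\{s^4A_0^2/512,\ s^2A_0/4\}$. Lemma 4 completes the proof. □

For example, let $\nu_k$ be the law of $sc_k^\star+\sqrt{1-s^2}\,U$, where $s<1$ is fixed and $U$ is a uniform unit vector orthogonal to $c_k^\star$. The support radius is constant, but $\sigma^2\le1/(d-1)$. When $\varepsilon+\lambda=O(1/d)$, part (i) permits $\Delta$ of order $d^{-1/2}$ and part (ii) permits order $d^{-1/4}$, up to logarithms. Both lie far outside the regime $\Delta>4r$.

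### A.5 The reference bank

Fix $\tau>2$ and assume $\varepsilon s\ge\tau\sigma^2$. Then $\sigma_0^2:=\varepsilon s/\tau$ is also a variance proxy, and $\sigma_0^2\le\varepsilon s_j/2$ for every $j$. Put
$$X=\Delta^2/\varepsilon,\qquad\omega=e^{-sX/16},\qquad\eta_1=s/40,$$
$$U_k=\{u:\ |u|\le\eta_1\Delta/\varepsilon,\ |u\cdot c_k^\star|\le\eta_1X\}.$$
Since $X\ge A\Lambda$, any fixed positive power of $\omega$, multiplied by fixed powers of $X$ and $e^\Lambda$, tends to zero uniformly as $A\to\infty$. In what follows, $A$ is sufficiently large in terms of $s$ and $\tau$.

**Lemma 5 (Reference decomposition).** *There are unit vectors $c_k^\circ$ and a probability vector $\pi^\circ$ with the following properties. Define*
$$Z^\circ(p)=\sum_k\pi_k^\circ e^{-D(p,c_k^\circ)/\varepsilon},\qquad d\nu_k^\circ=\frac{e^{-D(p,c_k^\circ)/\varepsilon}}{Z^\circ(p)}\,d\nu,\qquad m_k^\circ=m(\nu_k^\circ).$$
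*Each $\nu_k^\circ$ is a probability measure, $c_k^\circ=\operatorname{dir}m_k^\circ$, and*
$$|c_k^\circ-c_k^\star|\le\frac{4\omega\sqrt\varepsilon}{s},\qquad\Big|\frac{\pi_k^\circ}{\pi_k}-1\Big|\le\omega,\qquad|m_k^\circ-m_k|\le\omega,\qquad\nu_k^\circ\{z\ne k\}\le\omega.\tag{12}$$
*With $\sigma_1^2=\sigma_0^2+8\omega\varepsilon$,*
$$\log\int e^{u\cdot(p-m_k)}d\nu_k^\circ\le\sigma_0^2|u|^2/2+\omega\qquad(u\in U_k),\tag{13}$$
$$\log\int e^{u\cdot p}d\nu_k^\circ\le\sigma_1^2|u|^2/2\qquad(u\perp c_k^\circ,\ |u|\le\eta_1\Delta/\varepsilon).\tag{14}$$

*Proof.* Consider the $K$-column states $(C,w)$ with $|c_k-c_k^\star|\le\eta_1\Delta$ and $w_k\ge\pi_k/2$. This set is homeomorphic to a compact convex set. Let $\psi_k(p)\propto w_ke^{p\cdot c_k/\varepsilon}$, normalized to sum to one.

*Cross terms.* For $i\ne j$ and $|u|\le\eta_1\Delta/\varepsilon$,
$$m_j\cdot(c_i-c_j)\le-s_j(\tfrac12-\eta_1)d_{ij}^2,\qquad|(c_i-c_j)/\varepsilon+u|\le(1+3\eta_1)d_{ij}/\varepsilon.$$
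Also $\psi_i\le(2/\pi_{\min})e^{p\cdot(c_i-c_j)/\varepsilon}$. Since $\frac12-\eta_1-\frac14(1+3\eta_1)^2\ge0.18$, A2 gives
$$\int\psi_ie^{u\cdot(p-m_j)}d\nu_j\le\frac2{\pi_{\min}}e^{-0.18\,s\,d_{ij}^2/\varepsilon}.$$
For $u\in U_k$,
$$u\cdot(m_j-m_k)=s_j\,u\cdot(c_j^\star-c_k^\star)+(s_j-s_k)\,u\cdot c_k^\star\le0.05\,s\,d_{jk}^2/\varepsilon.$$
Now $\psi_k\nu-\pi_k\nu_k=\sum_{j\ne k}(\pi_j\psi_k\nu_j-\pi_k\psi_j\nu_k)$. Therefore, for $u\in U_k$,
$$\int e^{u\cdot(p-m_k)}d|\psi_k\nu-\pi_k\nu_k|\le\frac{2K}{\pi_{\min}}\omega^2\le\pi_{\min}\omega^{3/2}.$$

Put $w_k^+=\int\psi_kd\nu$, $\nu_k^+=\psi_k\nu/w_k^+$, and $\chi=\nu_k^+-\nu_k$. Taking $u=0$ gives $|w_k^+/\pi_k-1|\le\omega^{3/2}$. On $U_k$ we have $e^{\sigma_0^2|u|^2/2}\le\omega^{-1/400}$, so
$$\int e^{u\cdot(p-m_k)}d|\chi|\le2\omega^{3/2}(1+\omega^{-1/400})\le\omega\qquad(u\in U_k).\tag{15}$$

*Fixed point.* Equation 15 at $u=0$ gives $|m(\nu_k^+)-m_k|\le\omega$ and $\nu_k^+\{z\ne k\}\le\omega$. Let $v$ be a unit vector with $|v\cdot c_k^\star|\le\Delta$. All its multiples of norm at most $\eta_1\Delta/\varepsilon$ lie in $U_k$, and these include $\pm v/\sqrt\varepsilon$. With $Y=v\cdot(p-m_k)/\sqrt\varepsilon$, we obtain
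$$\int e^{|Y|}d|\chi|\le2\omega,\qquad|v\cdot(m(\nu_k^+)-m_k)|\le2\omega\sqrt\varepsilon.\tag{16}$$
Thus $m(\nu_k^+)$ has component at least $s/2$ along $c_k^\star$, and its orthogonal component has norm at most $2\omega\sqrt\varepsilon$. Its direction is within $4\omega\sqrt\varepsilon/s\le\eta_1\Delta$ of $c_k^\star$.

The continuous map $(c_k,w_k)_k\mapsto(\operatorname{dir}m(\nu_k^+),w_k^+)_k$ therefore preserves our set of states. Brouwer's theorem supplies a fixed point $(C^\circ,\pi^\circ)$. The preceding bounds give (12), and (15) gives (13).

*Tangential bound.* At the fixed point, take $u$ as in (14) and write $u=\theta v/\sqrt\varepsilon$ with $|v|=1$ and $\theta\ge0$. Since $v\perp c_k^\circ$, we have $|v\cdot c_k^\star|\le\Delta$. Put
$$y=u\cdot(m_k^\circ-m_k),\qquad a=\sigma_0^2|u|^2/2,$$
so that $|y|\le2\omega\theta$ and $a\le\theta^2/4$.

We claim that $\int(e^{\theta Y}-1-\theta Y)\,d\chi\le3\omega\theta^2$. For $\theta\le1$, the integrand lies between $0$ and $\theta^2e^{|Y|}$, so (16) applies. For $\theta\ge1$, the integral equals $\int e^{\theta Y}d\chi-y\le\omega+2\omega\theta$.

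Hence $\int e^{\theta Y}d\nu_k^\circ\le e^a+y+3\omega\theta^2$. Using $u\cdot m_k^\circ=0$ and $1-e^{-a}\le\sqrt a$, we get
$$\log\int e^{u\cdot p}d\nu_k^\circ\le a+(y+3\omega\theta^2)e^{-a}-y\le a+4\omega\theta^2.$$
This is (14). □

For a probability measure $\rho$ with $\mathrm{KL}(\rho\|\nu)<\infty$, define
$$J(\rho)=1-|m(\rho)|+\varepsilon\,\mathrm{KL}(\rho\|\nu)+\varepsilon\int\log Z^\circ d\rho,\qquad F^\circ=-\varepsilon\int\log Z^\circ d\nu.$$
Equation 1 and the definition of $\nu_k^\circ$ give the identities
$$F(\Gamma,C^+,q)-F^\circ=\sum_\ell q_\ell J(\rho_\ell),\tag{17}$$
$$J(\rho)=\varepsilon\,\mathrm{KL}(\rho\|\nu_k^\circ)-|m(\rho)|\,D(\operatorname{dir}m(\rho),c_k^\circ)\qquad\text{for every }k.\tag{18}$$
In particular $J(\nu_k^\circ)=0$. Since $\nu=\sum_k\pi_k^\circ\nu_k^\circ$, it follows that
$$F^\circ=\sum_k\pi_k^\circ\big[1-|m_k^\circ|+\varepsilon\,\mathrm{KL}(\nu_k^\circ\|\nu)\big].\tag{19}$$

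Let $\vartheta$ be the midpoint of $1/\tau$ and $2/(\tau+2)$. Because $\tau>2$,
$$\frac1\tau<\vartheta<\frac12,\qquad\frac{\vartheta}{1-\vartheta}<\frac2\tau.$$

**Lemma 6 (Cost of one column).** *There is $\eta=\eta(s,\tau)\in(0,1/4)$ with the following property. Put $c=\operatorname{dir}m(\rho)$.*

*(i) If $|c-c_k^\circ|\le\eta\Delta$ and $H=\mathrm{KL}(\rho\|\nu_k^\circ)$, then*
$$J(\rho)\ge(1-\vartheta)\varepsilon H,\qquad|m_k^\circ|\,D(c,c_k^\circ)\le\vartheta\varepsilon H.$$

*(ii) If $|c-c_k^\circ|>\eta\Delta$ for every $k$, then $J(\rho)\ge s\eta^2\Delta^2/16$.*

*Proof.* (i) Write $m=m(\rho)$ and $y=D(c,c_k^\circ)\le\eta^2\Delta^2/2$. By (18), it suffices to show
$$\max\{|m|,|m_k^\circ|\}\,y\le\vartheta\varepsilon H.$$
This is immediate if $H=0$ or $\varepsilon H\ge\tau\eta^2\Delta^2/2$. Assume that neither holds.

For $\eta\le\eta_1/2$, the vector $u=-\eta Xc_k^\star$ lies in $U_k$. The entropy inequality and (13) give
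$$s_k-m\cdot c_k^\star\le\frac{H+\omega}{\eta X}+\frac{\sigma_0^2\eta X}{2}\le2\tau\eta.$$
Here we used $\sigma_0^2X\le2$ and took $A$ large enough that $\omega\le\eta^2X$. Thus $|m|\ge s_k-2\tau\eta$.

Next take $u$ of norm $\sqrt{2H}/\sigma_1$ along the component of $m$ orthogonal to $c_k^\circ$. Its norm is at most $\tau\eta\Delta/(\varepsilon\sqrt s)$, so (14) applies when $\eta$ is small. The entropy inequality bounds the squared length of that component:
$$|m|^2y(2-y)\le2\sigma_1^2H.$$
Since $y\le2\eta^2$, we conclude that
$$\max\{|m|,|m_k^\circ|\}\,y\le\frac{(s/\tau+8\omega)(s_k+\omega)}{(s_k-2\tau\eta)^2(1-\eta^2)}\,\varepsilon H.$$
As $\eta,\omega\to0$, the fraction tends to $s/(\tau s_k)\le1/\tau$, uniformly for $s_k\in[s,1]$. Choose $\eta$ small and then $A$ large.

(ii) Since $1-|m(\rho)|=\int D(p,c)\,d\rho$, the entropy inequality gives
$$J(\rho)\ge-\varepsilon\log h(c),\qquad h(c)=\int\frac{e^{-D(p,c)/\varepsilon}}{Z^\circ(p)}\,d\nu.$$
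Put $x_j=|c-c_j^\circ|>\eta\Delta$. By (12), $|c_j^\circ-c_j^\star|\le x_j/8$, so $m_j\cdot(c-c_j^\circ)\le-3s_jx_j^2/8$. On entity $j$, bound $Z^\circ$ below by its $j$th term. Then
$$h(c)\le2\sum_j\int e^{p\cdot(c-c_j^\circ)/\varepsilon}d\nu_j\le2\sum_je^{-s_jx_j^2/(8\varepsilon)}\le2Ke^{-s\eta^2X/8}\le e^{-s\eta^2X/16}.\qquad\square$$

### A.6 Geometric identifiability

Consider one step from a covering state. Let $I_k$ contain the columns with $|c_\ell^+-c_k^\circ|\le\eta\Delta$. These sets are disjoint. Let $I_0$ contain the remaining columns. Define
$$E=\sum_\ell q_\ell J(\rho_\ell),\qquad Q_k=\sum_{\ell\in I_k}q_\ell\quad(0\le k\le K),\qquad V=\sum_{k\ge1}|\pi_k^\circ-Q_k|.$$
Lemma 6 gives
$$\bar H:=\sum_{k\ge1}\sum_{\ell\in I_k}q_\ell\,\mathrm{KL}(\rho_\ell\|\nu_k^\circ)\le\frac{2E}\varepsilon,\qquad Q_0\lesssim\frac E{\Delta^2},\tag{20}$$
$$\sum_{k\ge1}\sum_{\ell\in I_k}q_\ell|m_k^\circ|\,D(c_\ell^+,c_k^\circ)\le\frac\vartheta{1-\vartheta}E.\tag{21}$$

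**Lemma 7 (One-step contraction).** *We have*
$$V\lesssim E/\Delta^2+\omega^{1/4}\sqrt{E/\varepsilon},\qquad L(C^+,q)-F^\circ\le(2/\tau)E.\tag{22}$$

*Proof. Mass mismatch.* Comparing the two decompositions of $\nu$ gives
$$\sum_{k\ge1}(\pi_k^\circ-Q_k)\nu_k^\circ=\sum_{k\ge1}\sum_{\ell\in I_k}q_\ell(\rho_\ell-\nu_k^\circ)+\sum_{\ell\in I_0}q_\ell\rho_\ell.\tag{23}$$
By (12), the $z$-marginal of the left side has $\ell_1$ norm at least $(1-2\omega)V$.

For $\ell\in I_k$, set $f(k)=0$, and for $j\ne k$ let $f(j)$ be the sign of $\rho_\ell(z=j)-\nu_k^\circ(z=j)$. The $\ell_1$ distance between these two $z$-marginals is at most $2\int f\,d(\rho_\ell-\nu_k^\circ)$. For $0<\theta\le sX/32$ we have $e^\theta\le\omega^{-1/2}$, so the entropy inequality and (12) give
$$\theta\int f\,d(\rho_\ell-\nu_k^\circ)\le\mathrm{KL}(\rho_\ell\|\nu_k^\circ)+\int(e^{\theta f}-1-\theta f)\,d\nu_k^\circ\le\mathrm{KL}(\rho_\ell\|\nu_k^\circ)+\sqrt\omega\,\theta^2.$$
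Hence $V\lesssim\bar H/\theta+\sqrt\omega\,\theta+Q_0$. Take $\theta=\min\{sX/32,\ \omega^{-1/4}\sqrt{\bar H}\}$, or let $\theta\downarrow0$ if $\bar H=0$. With (20), this proves the first claim.

*A competing coupling.* By Theorem 2(i) and (12), the anchor $\ell_k$ belongs to $I_k$, and it has $q_{\ell_k}\ge e^{-\Lambda}$. Define new column masses $q'$ as follows:

- On $I_0$, set $q'_\ell=0$.
- If $Q_k>\pi_k^\circ$, multiply all masses in $I_k$ by $\pi_k^\circ/Q_k$.
- Otherwise, keep the masses in $I_k$ and add $\pi_k^\circ-Q_k$ to the anchor.

Give every column in $I_k$ the conditional law $\nu_k^\circ$. This is a valid coupling, because $I_k$ now has total mass $\pi_k^\circ$. Equations 1, 19 and 21 yield
$$L(C^+,q)-F^\circ\le\frac\vartheta{1-\vartheta}E+VD_*+(\varepsilon+\lambda)\mathrm{KL}(q'\|q),\tag{24}$$
where $D_*=\max_kD(c^+_{\ell_k},c_k^\circ)$.

*The anchor term.* Theorem 2(i) and (12) give $D_*\lesssim\Delta^2/A$, and (21) gives $D_*\lesssim e^\Lambda E$. Their geometric mean gives $D_*\lesssim\Delta\sqrt{e^\Lambda E}$. Multiply the two terms in the bound on $V$ by the first and third of these estimates, respectively:
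$$VD_*\lesssim\big(A^{-1}+\omega^{1/4}\sqrt{Xe^\Lambda}\big)E.$$

*The capacity term.* Let $\phi(x,y)=x\log(x/y)-x+y\ge0$. For $x,y\in[e^{-\Lambda},1]$,
$$\phi(x,y)\le\phi(x,y)+\phi(y,x)=(x-y)\log(x/y)\le\min\{\Lambda|x-y|,\ e^\Lambda(x-y)^2\}.$$
In $\mathrm{KL}(q'\|q)=\sum_\ell\phi(q'_\ell,q_\ell)$, the set $I_0$ contributes $Q_0$. Each $I_k$ contributes either $\phi(\pi_k^\circ,Q_k)$ or $\phi(q'_{\ell_k},q_{\ell_k})$. In both cases the arguments lie in $[e^{-\Lambda},1]$ and differ by $|\pi_k^\circ-Q_k|$. Thus
$$\mathrm{KL}(q'\|q)\le Q_0+\min\{\Lambda V,\ e^\Lambda V^2\}\lesssim\Lambda E/\Delta^2+e^\Lambda\sqrt\omega\,E/\varepsilon.$$
The last step uses the linear bound when the first term in (22) dominates, and the quadratic bound otherwise. Consequently
$$(\varepsilon+\lambda)\mathrm{KL}(q'\|q)\lesssim\big(A^{-1}+Xe^\Lambda\sqrt\omega\big)E.$$
The coefficients of $E$ in both error terms vanish as $A\to\infty$. Since $\vartheta/(1-\vartheta)<2/\tau$, Equation 24 proves the second claim. □

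**Theorem 3 (Geometric identifiability with unknown entity count).** *For every $s\in(0,1]$ and $\tau>2$ there is $A_0(s,\tau)$ with the following property. Assume A2, $\varepsilon s\ge\tau\sigma^2$ and $A\ge A_0$. Put $G^\circ=\sum_{k=1}^K\pi_k^\circ\delta_{c_k^\circ}$.*

*(i) Among states of every finite size, $L$ has minimum $F^\circ$. It is attained exactly when $\sum_\ell b_\ell\delta_{c_\ell}=G^\circ$. The measure $G^\circ$ depends only on $\nu$ and $\varepsilon$, and*
$$|c_k^\circ-c_k^\star|\le\frac{4\sqrt\varepsilon}{s}e^{-s\Delta^2/(16\varepsilon)},\qquad\Big|\frac{\pi_k^\circ}{\pi_k}-1\Big|\le e^{-s\Delta^2/(16\varepsilon)}.$$

*(ii) Let $\kappa=1-\beta(1-2/\tau)$. From any covering state, iteration (2) satisfies*
$$L(C^{t+1},b^{t+1})-F^\circ\le\kappa\big(L(C^t,b^t)-F^\circ\big),\qquad W_1(G^{t+1},G^\circ)\lesssim\varepsilon^{-1/2}\kappa^{t/2}$$
*for all $t\ge0$, where $W_1$ is the Wasserstein distance. Under the additional hypotheses of Theorem 2(ii), this applies after one step from farthest-point seeding, with the probability stated there.*

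*Proof.* (i) Equations 6 and 17, together with Lemma 6, express $L(C,b)-F^\circ$ as a sum of nonnegative terms. This holds for any number of columns. If the sum vanishes, then every $\rho_\ell$ equals some $\nu_k^\circ$, the corresponding column is $c_k^\circ$, and $b=q$. Equation 23 then forces $Q_k=\pi_k^\circ$.

Conversely, a state representing $G^\circ$ attains (19) by giving the law $\nu_k^\circ$ to every column at $c_k^\circ$. The characterization also holds at $\lambda=0$, so it determines $G^\circ$ from $\nu$ and $\varepsilon$. The error bounds are (12).

(ii) Every state is covering by Theorem 2(i). Put $E_t=L(C^t,b^t)-F^\circ$. At step $t$, Equations 6 and 17 give $E\le E_t$ and $\mathrm{KL}(q\|b)\le E_t/\varepsilon$. Equation 7 and Lemma 7 then give
$$E_{t+1}\le(1-\beta)E_t+(2\beta/\tau)E_t=\kappa E_t.$$
The product coupling shows that $E_0\le2$. Since the sphere has diameter two,
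$$W_1(G^{t+1},G^\circ)\le\|b^+-q\|_1+\sum_{k\ge1}\sum_{\ell\in I_k}q_\ell|c_\ell^+-c_k^\circ|+Q_0+V.$$
Use Pinsker's inequality for the first term, Cauchy–Schwarz and (21) for the second, and (20) and (22) for the last two. As $\varepsilon\le\Delta^2\le4$, the sum is $\lesssim\sqrt{E_t/\varepsilon}+E_t/\varepsilon$. Because $W_1\le2$ in any case, we obtain $W_1(G^{t+1},G^\circ)\lesssim\sqrt{E_t/\varepsilon}$. □

Convergence holds for the weighted bank. The theorem does not prescribe how coincident columns share their capacity, or where a column of vanishing capacity goes.

### A.7 Sharpness

**Proposition 1 (Limits of negotiation).**

*(i) The constant four in A1 cannot be lowered, even when $K=2$ is known.*

*(ii) Let $\nu=(1-\pi)\delta_{e_1}+\pi\delta_{e_2}$ with $e_1,e_2$ orthonormal, and seed two columns at these points with equal capacities. Fix $\gamma>0$. If $(\varepsilon+\lambda)\log(1/\pi)\ge1+\gamma$, $\varepsilon\ge\log^{-2}(1/\pi)$, and $\pi$ is sufficiently small, then both columns are within $6\pi$ of $e_1$ for all $t\ge2$.*

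*(iii) For every $\tau\in(0,2)$ there are instances of A2 with $K=2$, $\varepsilon|m_k|=\tau\sigma^2$, $|m_k|\to1$ and $A\to\infty$, in which farthest-point seeding gives a covering state but every limit point of $G^t$ has more than two atoms.*

*Proof.* (i) Put equal masses at angles $0,2\varphi,4\varphi$ on a great circle. Centers at $\varphi,5\varphi$ group the first two points, while centers at $-\varphi,3\varphi$ group the last two. Both descriptions have $r=2\sin(\varphi/2)$ and $\Delta=2\sin2\varphi$, and $\Delta/r\to4$ as $\varphi\to0$. The observed law therefore does not determine the partition.

(ii) Let $o_\ell=\rho_\ell(e_2)/\rho_\ell(e_1)$. The updated column makes angle $\arctan o_\ell$ with $e_1$. At every step,
$$\min_\ell o_\ell\le2\pi,\qquad o_2/o_1=e^{(e_2-e_1)\cdot(c_2-c_1)/\varepsilon}.$$
At the first step $o_2>o_1$, so (4) gives
$$q_2/q_1\ge\Gamma(e_1,2)/\Gamma(e_1,1)=(q_1/q_2)^{\lambda/\varepsilon}e^{-1/\varepsilon}.$$
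Thus $q_2/q_1\ge e^{-1/(\varepsilon+\lambda)}\ge\pi^{1/(1+\gamma)}$, and $\rho_2(e_2)\le2\pi^{\gamma/(1+\gamma)}$. For small $\pi$, both odds are at most $\varepsilon/2$.

Whenever both odds are at most $\varepsilon/2$, the updated columns are at most $\varepsilon/2$ apart. The next odds then differ by a factor below three, so both are at most $6\pi\le\varepsilon/2$. Induction proves the claim.

(iii) Take $M\ge4$, $n=\lceil2Me^M\rceil$, and orthonormal vectors $e_0,\dots,e_n$. Let $s=\sqrt{1-a^2}$ for small $a>0$. The two entities have equal mass and are uniform on $\{se_0\pm ae_i\}_{i=1}^n$ and $\{-se_0\pm ae_i\}_{i=1}^n$. Thus $\Delta=2$.

With $x=a|u|$, each centered moment generating function is at most $1+(\cosh x-1)/n$, which is at most $e^{x^2/(4M)}$. For $x\le M$, this follows from $\cosh x-1\le x^2e^x/2$. For $x\ge M$, it follows from $x-M\le x^2/(4M)$ and $e^{x^2/(4M)}\ge2$. Hence $\sigma^2=a^2/(2M)$ is a variance proxy.

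Set $\varepsilon=\tau\sigma^2/s$, take any $\lambda\le\varepsilon$, and seed all $4n$ atoms. With $M$ and $\beta$ fixed and $a\to0$, the state is covering and $A\to\infty$.

By symmetry and uniqueness of the coupling, capacities remain uniform and the columns have the form $\pm\cos\varphi\,e_0\pm\sin\varphi\,e_i$. For the column with both signs positive, the $e_i$ coordinate of $m(\rho_\ell)$ is $af(a\sin\varphi/\varepsilon)$, where
$$f(x)=\frac{\sinh x}{\cosh x+n-1}$$
is increasing. Choose $f_0\in(\tau/2,1)$ and $\theta\in(1,2f_0/\tau)$. Since $f(\theta M)\to1$ as $M\to\infty$, we can fix $M$ with $f(\theta M)\ge f_0$.

If $\sin\varphi\ge af_0$, then $a\sin\varphi/\varepsilon\ge2Msf_0/\tau\ge\theta M$ for small $a$. Normalization cannot decrease the $e_i$ coordinate, so the next angle also satisfies $\sin\varphi\ge af_0$. Initially $\sin\varphi=a$. Every limit point therefore has at least $2n$ atoms. □

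In part (ii), take $\varepsilon=\log^{-2}(1/\pi)$ and let $\pi\to0$. Theorem 1 guarantees recovery when $\lambda\log(1/\pi)\le1/2-\gamma$, whereas the rare entity is lost when $\lambda\log(1/\pi)\ge1+\gamma$. On this family the penalty condition is therefore tight within a factor of two, and $\lambda/\varepsilon\to\infty$ at the threshold. Part (iii) shows that the constant two in Theorem 3 cannot be reduced, however large the separation ratio $A$ is.
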